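\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\SU{\mathrm{S}}\def\U{\mathrm{U}}\def\Y{\mathrm{Y}}\def\F{\mathrm{F}}\def\W{\mathrm{W}}
\def\GR{\mathbb{G}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\RR{\mathcal{R}}
\def\Log{\operatorname{Log}}\def\Exp{\operatorname{Exp}}
\def\tr{\operatorname{tr}}\def\spn{\operatorname{span}}
\def\st{\le_{\mathrm{st}}}

\begin{document}
\title{Meeting Expectations on the Grassmannian:\\ Exact Subspace Identification by Averaging Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that vectors from an unknown $r$-dimensional subspace $\SU$ arrive one at a time, with most of their entries erased. Eftekhari, Balzano, and Wakin asked whether $\SU$ can be identified by averaging the spans of data blocks on the Grassmannian. They found that the average is biased when the erasures are filled with zeros.

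We show that the bias can be removed entirely. For bounded data, we give a random, entrywise way of filling blocks of just $r$ vectors, after which $\SU$ is the unique Fr\'echet expectation of the span. This holds at every sampling probability, for every nondegenerate distribution of the coefficients, and for every loss that increases with the principal angles. Although a typical span may be nearly orthogonal to $\SU$, the Fr\'echet function has no other local minimum, and the running geodesic average converges to $\SU$ almost surely from any starting point. If each block is filled several times and $r$ or more entries per vector are observed on average, the error after a polynomial burn-in has the order known for batch spectral methods.

The main tool is a correlation inequality, which shows that averaging pulls each principal angle toward zero separately.
\end{abstract}

\section{Problem Statement}

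Let $\SU$ be an $r$-dimensional subspace of $\R^n$ with orthobasis $S\in\R^{n\times r}$, where $n\ge r+2$.\footnote{If $n=r+1$, one may append a zero coordinate to every vector.} Let $q_1,q_2,\dots$ be independent copies of a random vector $q\in\R^r$. At time $t$, each entry of $Sq_t$ is revealed with probability $p\in(0,1]$, independently of everything else, and the positions of the revealed entries are known. We assume that
\begin{equation}\label{eq:model}
\E[qq^*]\succeq I_r,\qquad \|Sq\|_\infty\le B\quad\text{almost surely},
\end{equation}
and that $r$, $p$ and $B$ are known. Up to scaling, the first condition only says that the data do not lie in a smaller subspace. The goal is to identify $\SU$ in one pass, with little memory.

Existing streaming algorithms for this problem, such as GROUSE \cite{grouse}, SNIPE \cite{snipe} and the block power method \cite{power}, process new data with the help of the current estimate. A simpler plan is to turn each block of data, on its own, into a point of the Grassmannian $\GR(n,r)$, and to average these points. Blocks can then be handled in any order and in different places. With complete data, this plan has been used for online and distributed principal component analysis \cite{chakraborty,fan}.

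Eftekhari, Balzano, and Wakin \cite{ebw} examined the plan for incomplete data. They filled the erasures with zeros and showed by example that the Fr\'echet expectation of the span is then biased. They also bounded the bias for sufficiently long blocks. More data cannot reduce such a bias.

There is a second obstacle. The usual guarantees that a Fr\'echet expectation is unique, and that a running average finds it, require the subspaces to lie in a small geodesic ball \cite{karcher,afsari,chakraborty}. The recent central limit theorem on Grassmannians \cite{banerjee} takes uniqueness as a hypothesis. Spans of heavily erased blocks lie in no small ball. Uniqueness is known for rotationally symmetric unimodal laws on two-point homogeneous spaces \cite{mccormack}, which include $\GR(n,1)$ but not the Grassmannians of higher rank.

This leads to the following question: \emph{Can each block be filled, without any knowledge of $\SU$, so that averaging the spans identifies $\SU$ exactly and efficiently?} We answer it affirmatively, with the smallest possible block size $r$. Theorem~\ref{thm:bias} below concerns the expectation, Theorem~\ref{thm:run} the running average, and Theorem~\ref{thm:rate} the rate.

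\section{Expectation After Gaussian Filling}\label{sec:main}

For $\U,\Y\in\GR(n,r)$, let $\theta(\U,\Y)\in[0,\pi/2]^r$ list their principal angles in decreasing order. As in \cite{ebw}, we set $d_\GR(\U,\Y)^2=\frac1r\sum_i\theta_i(\U,\Y)^2$. A \emph{Fr\'echet expectation} of a random subspace $\Y$ is a minimizer of the \emph{Fr\'echet function}
\[
f(\U):=\E\big[d_\GR(\U,\Y)^2\big].
\]

We first describe the filling. Let $\varphi$ be the standard normal density. For $|x|\le p$, set
\begin{equation}\label{eq:psi}
\psi(z):=\frac{\varphi(|z|+p)}{\int\varphi(|y|+p)\,dy},\qquad
\psi_x(z):=\frac{\varphi(z-x)-(1-p)\psi(z)}{p}.
\end{equation}
Since $\varphi(z-x)\ge\varphi(|z|+p)$ and $\int\varphi(|y|+p)\,dy\ge1-2p\varphi(0)>1-p$, both are probability densities. \emph{Gaussian filling} treats the entries independently, as follows:
\begin{itemize}
\item an erased entry is replaced by a draw from $\psi$;
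\item an observed entry with value $y$ is replaced by a draw from $\psi_{py/B}$.
\end{itemize}
Apply this rule to a block $SQ$, where $Q\in\R^{r\times r}$ consists of $r$ consecutive coefficient vectors. Because $p\psi_x+(1-p)\psi=\varphi(\cdot-x)$, the filled block is exactly
\begin{equation}\label{eq:Z}
Z=X+G,\qquad X:=\frac pB\,SQ,
\end{equation}
where $G\in\R^{n\times r}$ is a standard Gaussian matrix independent of $Q$. From now on, $\Y:=\spn(Z)$. The decomposition \eqref{eq:psi} is an instance of Doeblin minorization, or Nummelin splitting \cite{nummelin}. Its use for simulating a channel from an erasure channel is known; see \cite{makur}.

By \eqref{eq:Z}, the law of $\Y$ is invariant under reflection through $\SU$, so $\SU$ is a critical point of $f$. But so is every subspace orthogonal to $\SU$, and Gaussian noise is known to bias Fr\'echet expectations in other quotient spaces \cite{devilliers}. The first result shows that this does not happen here. For random vectors, $a\st b$ means that $\E h(a)\le\E h(b)$ for every bounded $h$ that is nondecreasing in each coordinate. Equivalently, $a$ and $b$ can be coupled so that $a\le b$ entrywise \cite{kamae}.

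\begin{thm}[\textbf{No bias}]\label{thm:bias}
Assume \eqref{eq:model}. There is $\lambda=\lambda(n,r,p,B)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $\U\in\GR(n,r)$,
\[
f(\U)\ge f(\SU)+\frac{4\lambda}{\pi^2}\,d_\GR(\U,\SU)^2 .
\]
Thus $\SU$ is the unique Fr\'echet expectation of $\Y$. Moreover, $f$ has no other local minimizer.
\item[(b)] For every $\U\in\GR(n,r)$, we have $\theta(\SU,\Y)\st\theta(\U,\Y)$. For every continuous $\ell$ that is strictly increasing in each angle, $\SU$ is the unique minimizer of $\E[\ell(\theta(\U,\Y))]$.
\end{enumerate}
\end{thm}

Part (b) covers, for example, the Fr\'echet median and the chordal and Procrustes means.

To compute the average, we use the following standard facts \cite{absil}. Given an orthobasis $U$ of $\U$, a tangent vector at $\U$ is a matrix $\Delta\in\R^{n\times r}$ with $U^*\Delta=0$. With $|\Delta|=(\Delta^*\Delta)^{1/2}$, the geodesic $\Exp_\U(t\Delta)$ has the orthobasis
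\begin{equation}\label{eq:geo}
U(t)=U\cos(t|\Delta|)+\Delta|\Delta|^{-1}\sin(t|\Delta|).
\end{equation}
Let $U_\perp$ be an orthobasis of $\U^\perp$, and set $Z_1=U^*Z$ and $Z_2=U_\perp^*Z$. Almost surely $Z_1$ is invertible, and then
\begin{equation}\label{eq:log}
\Log_\U(\Y)=U_\perp\arctan\big(Z_2Z_1^{-1}\big),
\end{equation}
where $\arctan$ acts on singular values. The singular values of $\Log_\U(\Y)$ are the angles $\theta_i(\U,\Y)$. The gradient of $\sum_i\theta_i(\cdot,\Y)^2$ at $\U$, in the Frobenius inner product, is $-2\Log_\U(\Y)$.

Fix $L\ge1$. Fill the $k$th block $L$ times independently, and call the resulting spans $\Y_{k,1},\dots,\Y_{k,L}$. The \emph{running average} is
\begin{equation}\label{eq:run}
\F_k=\Exp_{\F_{k-1}}(\gamma_k\Delta_k),\qquad
\Delta_k=\frac1L\sum_{l=1}^L\Log_{\F_{k-1}}(\Y_{k,l}).
\end{equation}
For $L=1$ and $\gamma_k=1/k$, this is the recursion $\F_k=\F_{k-1}\#_{1/k}\Y_k$ considered in \cite{ebw,chakraborty}.

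\begin{thm}[\textbf{Global convergence}]\label{thm:run}
Assume \eqref{eq:model} and $0<\inf_k k\gamma_k\le\sup_k k\gamma_k<\infty$. For every $L\ge1$ and every $\F_0\in\GR(n,r)$, we have $\F_k\to\SU$ almost surely.
\end{thm}

For the rate, we need a coherence $\mu\ge1$, a conditioning parameter $\kappa\ge1$, and a signal-to-noise ratio $\eta$:
\[
\mu:=\frac{nB^2}{r},\qquad \kappa:=\frac{\E\|Q\|^4}{r^2},\qquad \eta:=\frac{p^2}{B^2}=\frac{p^2n}{\mu r}.
\]
The notation $\lesssim$ hides universal factors, and $\lesssim_\kappa$ hides factors that depend only on $\kappa$. We write $a\wedge b=\min(a,b)$.

\begin{thm}[\textbf{Rate}]\label{thm:rate}
Assume \eqref{eq:model} and $n\ge6r$. There are $c,C>0$, depending only on $\kappa$, with the following property. Set
\[
\RR:=\Big(1+\frac1{Lp}\Big)\frac{\mu r}{p}+\Big(1+\frac1{Lp^2}+\frac r{pn}\Big)\frac{\mu^2r^2}{p^2n},
\qquad \lambda_0:=c\,\eta\sqrt{\frac{r}{n(1+\eta)}}.
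\]
Let $\delta\in(0,1)$ and $D\ge1$, suppose that $\sum_i\tan^2\theta_i(\F_0,\SU)\le D$, and take
\[
k_0=\Big\lceil \frac{CD}{\delta}\Big(\RR+\frac1{\lambda_0}\Big)\Big\rceil,\qquad
k_1=\Big\lceil k_0\log\frac{k_0}{\RR}\Big\rceil,\qquad
\gamma_k=\frac{2}{\lambda_0\,(k_0+(k-k_1)_+)}.
\]
Then for each $K\ge2k_1$, after $T=Kr$ vectors and with probability at least $1-\delta$,
\[
d_\GR(\F_K,\SU)^2\lesssim_\kappa\frac{\RR}{\delta T}.
\]
In particular, if $p\ge r/n$ and $L\ge p^{-2}$, then
\begin{equation}\label{eq:rate}
d_\GR(\F_K,\SU)^2\lesssim_\kappa\frac1\delta\Big(\frac{\mu r}{pT}+\frac{\mu^2r^2}{p^2nT}\Big).
\end{equation}
\end{thm}

We comment on these results before proving them.

\begin{rem}[\textbf{Block size and measurements}]
For blocks of size $b\le n$, the bias bound in \cite{ebw} requires $p\gtrsim\mu(\SU)\,r\log(n)/b$, where $\mu(\SU)=\frac nr\max_i\|S[i,:]\|_2^2$. It gives no information at $b=r$. Theorems~\ref{thm:bias} and~\ref{thm:run} hold at $b=r$, with no lower bound on $p$ and no incoherence condition. Longer blocks can be cut into blocks of size $r$; we make no claim about their truncated singular value decompositions.
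\end{rem}

\begin{rem}[\textbf{Efficiency}]
Unbiasedness alone would be cheap. One could output a uniformly random subspace unless the block is completely observed, at the cost of about $p^{-nr}$ blocks. Theorem~\ref{thm:rate} is polynomial in all parameters already for $L=1$. Up to logarithms, the two terms in \eqref{eq:rate} are the squares of the two missing-data terms in the bound for the batch spectral method in \cite[Theorem~1]{cai}. That bound is in the stronger spectral norm, but it has an additional term that does not vanish as $T\to\infty$. We do not claim that the burn-in $k_1$ is optimal, or that averaging is faster than methods such as \cite{grouse,snipe} where those converge linearly.
\end{rem}

\begin{rem}[\textbf{Coefficients}]
The coefficients need not be Gaussian, centered or symmetric, but exact unbiasedness does use the bound $B$. If $q$ is standard Gaussian, take $B^2=2\mu(\SU)\frac rn\log(2nT/\delta)$. With probability at least $1-\delta$, no entry of the first $T$ vectors exceeds $B$. Conditionally on this event, and after rescaling by a constant, Theorem~\ref{thm:rate} applies with $\kappa\lesssim1$ and $\mu\lesssim\mu(\SU)\log(nT/\delta)$.
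\end{rem}

\begin{rem}[\textbf{Implementation}]
Rejection sampling produces $\psi_x$ from $1/p$ Gaussian draws on average. The recursion therefore needs $O(nr)$ memory and $O(Lnr^2)$ expected operations per block. Taking $L>1$ is a form of multiple imputation \cite{rubin}, here without a model for the data. For a uniformly random $\F_0$, the sum of squared tangents has the law of $\|G_2G_1^{-1}\|_F^2$, with independent standard Gaussian $G_1\in\R^{r\times r}$ and $G_2\in\R^{(n-r)\times r}$. As $\Pr[\|G_1^{-1}\|>t]\lesssim\sqrt r/t$ \cite{sst}, some $D\lesssim nr^2/\delta^3$ is valid with probability $1-\delta$.
\end{rem}

\section{Proof of Theorem \ref{thm:bias}}

We begin with some notation. For $\U\in\GR(n,r)$, abbreviate $\theta_i=\theta_i(\U,\SU)$. Choose principal vectors, namely orthobases $\{v_i\}$ of $\SU$ and $U=[u_1,\dots,u_r]$ of $\U$ with $v_i^*u_j=\delta_{ij}\cos\theta_i$. Write
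\[
v_i=\cos\theta_i\cdot u_i+\sin\theta_i\cdot w_i,
\]
with $w_i=0$ if $\theta_i=0$. The nonzero $w_i$ are orthonormal and orthogonal to $\U$, and
\begin{equation}\label{eq:parallel}
P_\SU u_i=\cos\theta_i\cdot v_i,\qquad P_\SU w_i=\sin\theta_i\cdot v_i,
\end{equation}
where $P$ denotes orthogonal projection. For a tangent vector $\Delta$, the number $w_i^*\Delta[:,i]$ is the speed at which $u_i$ turns toward $v_i$. All three theorems rest on the next result, which is proved in Section~\ref{sec:drift}.

\begin{lem}\label{lem:drift}
There is $\lambda=\lambda(n,r,p,B)>0$ such that, for every $\U$, every choice of principal vectors and every $i$,
\[
\E\big[w_i^*\Log_\U(\Y)[:,i]\big]\ge\lambda\sin\theta_i\cos\theta_i .
\]
If $n\ge6r$, this holds with $\lambda=\lambda_0$, provided that $c=c(\kappa)$ is small enough.
\end{lem}

To prove (a), write $u_i=\cos\theta_i\cdot v_i+\sin\theta_i\cdot y_i$ with $y_i\perp\SU$. For $t\in[0,1]$, let $\U(t)$ be spanned by the vectors $u_i(t)=\cos(t\theta_i)v_i+\sin(t\theta_i)y_i$. These are principal vectors of $\U(t)$, with angles $t\theta_i$, and $u_i'(t)=-\theta_iw_i(t)$. For each $t$, the Lipschitz function $d_\GR(\cdot,\Y)^2$ is almost surely differentiable at $\U(t)$, so we may differentiate under the expectation:
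\begin{align*}
\frac{d}{dt}f(\U(t))&=\frac2r\sum_i\theta_i\,\E\big[w_i(t)^*\Log_{\U(t)}(\Y)[:,i]\big]\\
&\ge\frac\lambda r\cdot\frac d{dt}\sum_i\sin^2(t\theta_i).\qquad\text{(see Lemma \ref{lem:drift})}
\end{align*}
If $\U\ne\SU$, then $f(\U(t))$ is strictly increasing, so $\U=\U(1)$ is not a local minimizer. Integrating, and using $\sin\theta\ge2\theta/\pi$, proves (a).

For (b), let $\sigma(A)$ list the singular values of $A$ in decreasing order, padded with zeros as needed. We use the following theorem \cite[Theorem~2.1]{matsuda}. If $A,A'$ are matrices of the same size and $G$ is standard Gaussian, then
\begin{equation}\label{eq:PO}
\sigma(A)\le\sigma(A')\quad\Longrightarrow\quad\sigma(A+G)\st\sigma(A'+G).
\end{equation}
This was conjectured in \cite{perlman}; as noted in \cite{matsuda}, the underlying coupling goes back to \cite{sniady}. We also need a version for correlated noise, proved in Section~\ref{sec:shift}.

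\begin{lem}\label{lem:shift}
For fixed $A\in\R^{m\times r}$ and $H\in\R^{r\times r}$, and standard Gaussian $G\in\R^{m\times r}$, we have $\sigma(GH)\st\sigma(A+GH)$.
\end{lem}

Fix $Q$. Then $Z_1=U^*X+G_1$ and $Z_2=U_\perp^*X+G_2$, with $G_1,G_2$ independent and standard Gaussian. Conditioning on $Z_1$ and applying Lemma~\ref{lem:shift} gives
\[
\sigma(G_2Z_1^{-1})\st\sigma(Z_2Z_1^{-1})=\tan\theta(\U,\Y).
\]
By rotational invariance of $G_2$, the left side has the law of $\sigma(G_2\operatorname{diag}(\sigma(Z_1))^{-1})$, which is nonincreasing in $\sigma(Z_1)$. Since $\sigma(U^*X)\le\sigma(X)=\sigma(S^*X)$, it follows from \eqref{eq:PO} that
\[
\sigma\big(G_2(S^*X+G_1)^{-1}\big)\st\sigma(G_2Z_1^{-1}).
\]
Here the left side has the law of $\tan\theta(\SU,\Y)$, because the columns of $X$ lie in $\SU$. Averaging over $Q$ proves the stochastic order.

In particular, $\SU$ minimizes $\E[\ell(\theta(\cdot,\Y))]$. If $\U$ is also a minimizer, then the two angle vectors in a monotone coupling agree almost surely. Hence $f(\U)=f(\SU)$, and $\U=\SU$ by (a). This completes the proof of Theorem~\ref{thm:bias}.

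\section{Proof of Theorem \ref{thm:run}}

In this section, constants may depend on all the parameters, and $\E_{k}$ and $\Pr_k$ are conditional on the first $k$ steps. Let $M=S^*P_\U S$, whose eigenvalues are $c_i=\cos^2\theta_i$. In the basis $\{v_i\}$, the derivative of $M$ along a tangent vector $\Delta$ has diagonal entries $2\cos\theta_i\sin\theta_i\,w_i^*\Delta[:,i]$. Let $h$ be a smooth, orthogonally invariant function of $M$ that is nondecreasing in each $c_i$. By Lemma~\ref{lem:drift}, its differential at $\U$ satisfies
\begin{equation}\label{eq:drift}
dh\big[\E\Log_\U(\Y)\big]\ge2\lambda\sum_i\frac{\partial h}{\partial c_i}\,c_i(1-c_i)\ge0.
\end{equation}

\emph{Each angle approaches $0$ or $\pi/2$.} Take $h_1=\sum_ic_i$ and $h_2=\sum_ic_i^2$. As $\|\Delta_k\|\le\pi/2$, Taylor's theorem and \eqref{eq:drift} give
\begin{align*}
\E_{k-1}h_1(\F_k)&\ge h_1(\F_{k-1})+2\lambda\gamma_k(h_1-h_2)(\F_{k-1})-C\gamma_k^2,\\
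\E_{k-1}h_2(\F_k)&\ge h_2(\F_{k-1})-C\gamma_k^2.
\end{align*}
By the submartingale convergence theorem, both sequences converge almost surely, and $\sum_k\gamma_k(h_1-h_2)(\F_{k-1})<\infty$. Since $\sum_k\gamma_k=\infty$, the limit of $h_1-h_2=\sum_ic_i(1-c_i)$ is zero. Thus, for some random $j\in\{0,\dots,r\}$, the sequence $\F_k$ approaches the compact set $\mathcal C_j$ on which $j$ of the $c_i$ equal one and the rest vanish. As $\mathcal C_r=\{\SU\}$, it remains to exclude each $j<r$. We do so by adapting an argument of Pemantle \cite{pemantle}.

\emph{A measure of distance from $\mathcal C_j$.} Let $J(\U)$ be the $(j+1)$th exterior power of the matrix $P_\SU P_\U$, and let $\xi=\|J\|_F$. Then $\xi^2$ is the elementary symmetric polynomial of degree $j+1$ in the $c_i$. It vanishes on $\mathcal C_j$, and \eqref{eq:drift} gives $\langle J,dJ[\E\Log_\U(\Y)]\rangle\ge0$. Write $\xi_k=\xi(\F_k)$. From the expansion $J(\F_k)=J(\F_{k-1})+\gamma_k\,dJ[\Delta_k]+O(\gamma_k^2)$ and the convexity of the norm,
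\begin{gather}
|\xi_k-\xi_{k-1}|\le C\gamma_k,\qquad \E_{k-1}\xi_k\ge\xi_{k-1}-C\gamma_k^2,\label{eq:xi1}\\
\E_{k-1}\xi_k^2\ge\xi_{k-1}^2+\gamma_k^2\big(\E_{k-1}\|dJ[\Delta_k]\|_F^2-C\xi_{k-1}-C\gamma_k\big).\notag
\end{gather}
On $\mathcal C_j$ we have $dJ\ne0$, because turning a vector $u_i\perp\SU$ toward $v_i$ by an angle $t$ gives $\xi=|\sin t|$. Also, $\Delta_k$ has a density on the tangent space, because the fillings are independent and have densities given the data. So $\E_{k-1}\|dJ[\Delta_k]\|_F^2$, which is a continuous function of $\F_{k-1}$, is positive on $\mathcal C_j$. By compactness, there are $c_0>0$ and a neighborhood $\mathcal N$ of $\mathcal C_j$ such that, for all large $k$,
\begin{equation}\label{eq:xi2}
\E_{k-1}\xi_k^2\ge\xi_{k-1}^2+c_0\gamma_k^2\qquad\text{if }\F_{k-1}\in\mathcal N.
\end{equation}

\emph{Escape.} Fix a large $k$. Set $\Gamma=\sum_{i>k}\gamma_i^2$, which is of order $1/k$, and $a=\sqrt{c_0\Gamma/8}$. Let $\tau$ be the first time $i\ge k$ at which $\xi_i\ge a$ or $\F_i\notin\mathcal N$. If $\tau>k$, then $\xi_{i\wedge\tau}\le2a$ for all $i\ge k$, by \eqref{eq:xi1}. Summing \eqref{eq:xi2} gives $4a^2\ge c_0\Gamma\Pr_k[\tau=\infty]$. Hence $\Pr_k[\tau<\infty]\ge1/2$.

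Suppose that $\tau<\infty$ and $\xi_\tau\ge a$. By \eqref{eq:xi1}, for $i\ge\tau$ we have $\xi_i\ge a+m_i-C\Gamma$, where $m_i$ is a martingale with $m_\tau=0$. Its limit $m_\infty$ has conditional mean zero and conditional variance at most $C^2\Gamma$. By Cantelli's inequality, $m_\infty>-a/2$ with conditional probability at least
\[
c_1:=\frac{a^2}{a^2+4C^2\Gamma},
\]
which does not depend on $k$. In that case $\liminf_i\xi_i\ge a/2-C\Gamma>0$, as $k$ is large.

Now let $\mathcal E_N$ be the event that $\xi_i\to0$ and $\F_i\in\mathcal N$ for all $i\ge N$. We have shown that $\Pr_k[\mathcal E_N]\le1-c_1/2$ for all large $k$. By L\'evy's zero--one law, $\Pr[\mathcal E_N]=0$. If $\F_k$ approaches $\mathcal C_j$, then some $\mathcal E_N$ occurs. This completes the proof of Theorem~\ref{thm:run}.

\section{Proof of Theorem \ref{thm:rate}}

The filling adds a great deal of noise. The next result, proved in Section~\ref{sec:var}, shows that refilling removes most of it.

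\begin{lem}\label{lem:var}
If $n\ge6r$ then, for every value of $\F_{k-1}$,
\[
\E_{k-1}\|\Delta_k\|_F^2\lesssim_\kappa r\Big(\frac1L+p(\eta\wedge1)+p^2+\frac{pr}n\Big).
\]
\end{lem}

Substituting $\eta=p^2n/(\mu r)$, we find that
\begin{equation}\label{eq:varR}
128\,\E_{k-1}\|\Delta_k\|_F^2\le\lambda_0^2\bar\RR,\qquad\bar\RR:=C'\RR,
\end{equation}
for some $C'=C'(\kappa)\ge1$. The constant $C$ in the theorem will be large in terms of $C'$.

We track the potential
\[
V(\U):=\sum_i\tan^2\theta_i=\tr M^{-1}-r=\|(S^*U)^{-1}\|_F^2-r .
\]
Applying \eqref{eq:drift} to $-V$ gives $dV[\E\Log_\U(\Y)]\le-2\lambda_0V$.

For the second derivative along \eqref{eq:geo}, set $A=S^*U(t)$ and $N=A^{-1}$. Then $\|A'\|\le\|\Delta\|$, $\|A'\|_F\le\|\Delta\|_F$ and $A''=-A\Delta^*\Delta$. Hence $N'=-NA'N$ and $N''=2NA'NA'N+\Delta^*\Delta N$, and since $\|N\|\ge1$,
\[
V''=2\|N'\|_F^2+2\langle N,N''\rangle\le8\|N\|^4\|\Delta\|_F^2 .
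\]
As long as $t\|\Delta\|\le\frac12(1+V(\U))^{-1/2}$, we have $\|N\|^2\le4(1+V(\U))$. Therefore, for such $t$,
\begin{equation}\label{eq:taylor}
V(\Exp_\U(t\Delta))\le V(\U)+t\,dV[\Delta]+64t^2(1+V(\U))^2\|\Delta\|_F^2.
\end{equation}

Write $V_k=V(\F_k)$ and $a_k=\lambda_0\gamma_k\le2/k_0$. Let $\bar V=8D/\delta$, and let $\tau$ be the first $k$ with $V_k>\bar V$. The choice of $k_0$ ensures that $\pi\gamma_k\le(1+\bar V)^{-1/2}$, $a_k\le1$ and $a_k\bar\RR\bar V\le1$. On the event $\tau\ge k$, we have $(1+V_{k-1})^2\le2+2\bar VV_{k-1}$, and so
\begin{align}
\E_{k-1}V_k&\le(1-2a_k)V_{k-1}+a_k^2\bar\RR\,(1+\bar VV_{k-1})\qquad\text{(see \eqref{eq:varR} and \eqref{eq:taylor})}\notag\\
&\le(1-a_k)V_{k-1}+a_k^2\bar\RR.\label{eq:rec}
\end{align}

With $y=k_0/\RR\ge CD$, we have $\bar\RR\sum_ka_k^2\le4C'(\log y+2)/y\le1$. By \eqref{eq:rec}, $V_{k\wedge\tau}+\bar\RR\sum_{i>k}a_i^2$ is a nonnegative supermartingale. It follows that
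\[
\Pr[\tau<\infty]\le\frac{D+1}{\bar V}\le\frac\delta2 .
\]

The rest is the usual analysis of a constant step size followed by a decreasing one; see, e.g., \cite{stich}. The numbers $b_k=\E[V_k1_{\tau>k}]$ satisfy $b_k\le(1-a_k)b_{k-1}+a_k^2\bar\RR$. The first $k_1$ steps give
\[
b_{k_1}\le De^{-2k_1/k_0}+\frac{2\bar\RR}{k_0}\le\frac{4\bar\RR}{k_0}.
\]
By induction, $b_k\le4\bar\RR/(k_0+k-k_1)$ for all $k\ge k_1$. Thus $b_K\le8\bar\RR/K$ for $K\ge2k_1$. By Markov's inequality, $V_K\le16\bar\RR/(\delta K)$ with probability at least $1-\delta$. Since $d_\GR(\F_K,\SU)^2\le V_K/r$, this completes the proof of Theorem~\ref{thm:rate}.

\section{Proof of Lemma \ref{lem:drift}}\label{sec:drift}

\emph{An integral formula.} Applying $\arctan t=\int_0^1t(1+s^2t^2)^{-1}ds$ to the singular values in \eqref{eq:log} gives
\begin{equation}\label{eq:int}
\Log_\U(\Y)=U_\perp\int_0^1Z_2\big(Z_1^*Z_1+s^2Z_2^*Z_2\big)^{-1}Z_1^*\,ds.
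\end{equation}
The nuclear norm of the integrand has integral at most $r\pi/2$, so Fubini's theorem applies below.

Fix $Q$ and an index $i$ with $\theta_i>0$, and take $w_i$ to be a column of $U_\perp$. The rows of $Z_1$ and $Z_2$ are independent Gaussian vectors with identity covariance. By \eqref{eq:parallel}, the rows $z=Z^*u_i$ and $z'=Z^*w_i$ have \emph{parallel} means:
\[
\E z=\cos\theta_i\cdot x,\qquad \E z'=\sin\theta_i\cdot x,\qquad x:=X^*v_i .
\]
Write $Z_1^*Z_1+s^2Z_2^*Z_2=R_s+zz^*+s^2z'z'^*$. The matrix $R_s$ is built from the other $n-2\ge r$ rows. It is independent of $(z,z')$ and almost surely positive definite. By \eqref{eq:int},
\begin{equation}\label{eq:entry}
w_i^*\Log_\U(\Y)[:,i]=\int_0^1z'^*\big(R_s+zz^*+s^2z'z'^*\big)^{-1}z\,ds.
\end{equation}

\emph{A correlation inequality.} We claim the following. Let $R\succ0$, $x\in\R^r$ and $\alpha,\beta,s\in[0,1]$. Let $z\sim\mathcal N(\alpha x,I_r)$ and $z'\sim\mathcal N(\beta x,I_r)$ be independent. Then
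\begin{equation}\label{eq:corr}
\E\Big[z'^*\big(R+zz^*+s^2z'z'^*\big)^{-1}z\Big]\ge\alpha\beta\,\frac{x^*R^{-1}x}{(1+\zeta)^2},
\qquad \zeta:=3\tr R^{-1}+x^*R^{-1}x.
\end{equation}
The argument is in the spirit of Griffiths' first inequality \cite{griffiths}. After an orthogonal change of coordinates, $R^{-1}=\operatorname{diag}(\rho_1,\dots,\rho_r)$ and every $x_a\ge0$. Set
\[
\xi=z'^*R^{-1}z,\qquad \Pi=(1+z^*R^{-1}z)(1+s^2z'^*R^{-1}z').
\]
By the Woodbury identity, the variable on the left of \eqref{eq:corr} equals $\xi/(\Pi-s^2\xi^2)$.

Condition on all the magnitudes $|z_a|$ and $|z_a'|$. Then $\Pi$ is fixed and $\xi=\sum_a\rho_a|z_az_a'|\,\epsilon_a$, with independent signs $\epsilon_a=\operatorname{sign}(z_az_a')$. Their means are
\[
\tanh(\alpha x_a|z_a|)\tanh(\beta x_a|z_a'|)\ge0 .
\]
By the Cauchy--Schwarz inequality, $s^2\xi^2<\Pi$ for every choice of signs. On this range, the function
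\[
\xi\mapsto\frac{\xi}{\Pi-s^2\xi^2}-\frac\xi\Pi
\]
is odd and nondecreasing. Its expectation is zero for fair signs, and is therefore nonnegative for our signs. Consequently, the left side of \eqref{eq:corr} is at least
\begin{equation}\label{eq:product}
\E\Big[\frac\xi\Pi\Big]=\sum_a\rho_a\,\E\Big[\frac{z_a}{1+z^*R^{-1}z}\Big]\,\E\Big[\frac{z_a'}{1+s^2z'^*R^{-1}z'}\Big].
\end{equation}
For $\omega\in[0,1]$, completing the square gives
\begin{align*}
\E\Big[\frac{z_a}{1+\omega z^*R^{-1}z}\Big]
&=\int_0^\infty e^{-t}\,\frac{\alpha x_a}{1+2t\omega\rho_a}\,\E\big[e^{-t\omega z^*R^{-1}z}\big]dt\\
&\ge\alpha x_a\int_0^\infty e^{-t(1+2\rho_a+\E[z^*R^{-1}z])}dt\qquad\text{(Jensen's ineq.\ and $1+y\le e^y$)}\\
&\ge\frac{\alpha x_a}{1+\zeta}.
\end{align*}
The same bound holds for $z'$, with $\beta$ in place of $\alpha$. Inserting both in \eqref{eq:product} proves \eqref{eq:corr}.

\emph{The constant.} Let $\zeta_s$ be the value of $\zeta$ for $R=R_s$. By \eqref{eq:entry} and \eqref{eq:corr}, it suffices to bound from below
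\begin{equation}\label{eq:lambda}
\E_Q\bigg[\|x\|_2^2\int_0^1\E_G\Big[\frac1{\|R_s\|(1+\zeta_s)^2}\Big]ds\bigg],
\end{equation}
uniformly in $\U$ and $i$. The integral is a positive function of $x$ and of the means of the rows in $R_s$. It is lower semicontinuous by Fatou's lemma. Its arguments stay in a compact set, because $\|X\|_F^2\le nrp^2$. Finally, $\E\|x\|_2^2\ge\eta r$ by \eqref{eq:model}. This proves the first assertion.

Now let $n\ge6r$. We may choose $m=n-2r$ columns of $U_\perp$ to be orthogonal to $\SU$. Then $R_s\succeq s^2G_0^*G_0$ with $G_0\in\R^{m\times r}$ standard Gaussian. Recall that $\E[(G_0^*G_0)^{-1}]=I_r/(m-r-1)$, and note that $m-r-1\ge n/3$. Hence
\[
\E_G\,\zeta_s\lesssim\frac{r+\|X\|^2}{s^2n},\qquad \E_G\|R_s\|\lesssim r+\|X\|^2+s^2n.
\]
Let $\mathcal E$ be the event $\|Q\|^2\le2\kappa r$. On it, $\|X\|^2\le2\kappa\eta r$. Moreover,
\[
\E\big[\|x\|_2^2\,1_{\mathcal E}\big]\ge\eta\Big(r-\frac{\E\|Q\|^4}{2\kappa r}\Big)=\frac{\eta r}2 .
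\]
Set $s_0^2=r(1+\eta)/(2n)$, which is at most one since $\eta r\le n$. On $\mathcal E$ and for $s\in[s_0/2,s_0]$, we have $\E_G\zeta_s\lesssim_\kappa1$ and $\E_G\|R_s\|\lesssim_\kappa r(1+\eta)$. The function $(y,\zeta)\mapsto y^{-1}(1+\zeta)^{-2}$ is convex. By Jensen's inequality, \eqref{eq:lambda} is therefore
\[
\gtrsim_\kappa\ \eta r\cdot\frac{s_0}{r(1+\eta)}\ \gtrsim\ \eta\sqrt{\frac r{n(1+\eta)}} .
\]
This completes the proof of Lemma~\ref{lem:drift}.

\section{Proof of Lemma \ref{lem:shift}}\label{sec:shift}

By rotational invariance, we may assume that $H=\operatorname{diag}(h_1,\dots,h_r)$ with $h_1\ge\dots\ge h_r\ge h_{r+1}:=0$. We add the noise in nested layers. Starting from empty matrices, define
\[
N_k=\big[N_{k-1},\,A[:,k]\big]+\sqrt{h_k^2-h_{k+1}^2}\;G^{(k)},\qquad
N_k^0=\big[N^0_{k-1},\,0\big]+\sqrt{h_k^2-h_{k+1}^2}\;G^{(k)},
\]
where the $G^{(k)}\in\R^{m\times k}$ are independent and standard Gaussian. Column $j$ receives noise of total variance $h_j^2$. So $N_r$ has the law of $A+GH$, and $N_r^0$ has the law of $GH$.

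Suppose that $\sigma(N^0_{k-1})\st\sigma(N_{k-1})$. Appending a zero column leaves the singular values unchanged, and appending any column cannot decrease them. The order thus survives this step. It also survives the addition of the white noise in layer $k$, by \eqref{eq:PO} applied conditionally on a monotone coupling. Induction on $k$ completes the proof of Lemma~\ref{lem:shift}.

\section{Proof of Lemma \ref{lem:var}}\label{sec:var}

Write $\U=\F_{k-1}$ and $\Lambda=\Log_\U(\Y)$, so that $\|\Lambda\|\le\pi/2$ and $\|\Lambda\|_F^2\lesssim r$. We may assume that $p\le1/8$, since the claim is otherwise trivial. Fix $Q$ until the last step, and let $\Omega$ be the set of observed positions. Given $\Omega$, the $L$ fillings are independent, and so
\begin{equation}\label{eq:RB}
\E\|\Delta_k\|_F^2\lesssim\frac rL+\E\big\|\E[\Lambda\mid\Omega]\big\|_F^2 .
\end{equation}

\emph{Expansion in the sampling pattern.} Let $\chi_{ij}=(1_{(i,j)\in\Omega}-p)/\sqrt{p(1-p)}$ and $h_{ij}=\E[\chi_{ij}\mid G[i,j]]$. By \eqref{eq:psi}, an entry with mean $x$ and filled value $z$ was observed with conditional probability
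\[
1-\frac{(1-p)\psi(z)}{\varphi(z-x)}=1-c_p\exp\Big(-p|z|-xz-\frac{p^2-x^2}2\Big),
\]
where $0\le c_p\le1$. The exponent is nonpositive and $2p$-Lipschitz in $z$. So $h_{ij}$ is a centered, $\sqrt{8p}$-Lipschitz function of $G[i,j]$. By the Gaussian Poincar\'e inequality \cite{blm}, $\E h_{ij}^2\le8p$.

For a set $I$ of positions, let $\chi_I$ and $h_I$ be the products over $I$. The $\chi_I$ form an orthonormal basis for functions of $\Omega$, and $\E[\Lambda\chi_I]=\E[\Lambda h_I]$. The $h_I$ are orthogonal, with $\E h_I^2\le(8p)^{|I|}$. By Parseval's identity, and Bessel's inequality for the terms with $|I|\ge2$,
\begin{equation}\label{eq:walsh}
\E\big\|\E[\Lambda\mid\Omega]\big\|_F^2\lesssim\|\E\Lambda\|_F^2+\Sigma+p^2r,
\qquad \Sigma:=\sum_{i,j}\|\E[\Lambda h_{ij}]\|_F^2 .
\end{equation}
Bessel's inequality also gives $\Sigma\lesssim pr$. We will show that, in addition,
\begin{equation}\label{eq:Sigma}
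\Sigma\lesssim p\Big(\frac{\|X\|_F^2}r+\frac{r^2}n\Big).
\end{equation}

\emph{Two bounds from symmetry.} We first claim that
\begin{equation}\label{eq:sym}
\|\E\Lambda\|_F^2\lesssim\frac{\|X\|_F^2}n\le p^2r,\qquad
\big\|\E[\Lambda\mid Z_2]\big\|_F^2\lesssim\frac{\|X\|_F^2}r .
\end{equation}
The polar factor $O$ of a $d\times d$ standard Gaussian matrix $G'$ is Haar distributed, and $\E[G'\mid O]=c_dO$ with $c_d\gtrsim\sqrt d$. By Jensen's inequality, $\tr(OA)$ is thus centered and subgaussian with variance proxy $\lesssim\|A\|_F^2/d$, for every fixed $A$. We combine this with the transportation lemma \cite[Ch.~4]{blm}: a centered subgaussian variable with variance proxy $v$ under $\mathbb P_0$ has mean at most $\sqrt{2v\,\mathrm{KL}(\mathbb P\|\mathbb P_0)}$ under $\mathbb P$.

Let $\Psi=U_\perp^*\Lambda$, and fix a matrix $A$ of the same size with $\|A\|_F=1$. Condition on $Z_1$. If $Z_2$ were centered, then $\Psi$ would have the law of $O\Psi$ with $d=n-r$. As $\|\Psi\|\le\pi/2$, the variable $\langle\Psi,A\rangle$ would have variance proxy $\lesssim1/n$. Centering $Z_2$ costs a relative entropy of at most $\|X\|_F^2/2$, and the first bound in \eqref{eq:sym} follows. For the second, condition on $Z_2$. If $Z_1$ were centered, then $\Psi$ would have the law of $\Psi O^*$ with $d=r$, and the same argument applies.

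\emph{Proof of \eqref{eq:Sigma}.} Let $\W\supseteq\SU+\U$ be a subspace of dimension $2r$, and let $m=n-2r$. Set $h_{ij}'=\E[h_{ij}\mid Z_2]$ and $h_{ij}''=h_{ij}-h_{ij}'$. We bound the contributions of the three terms in
\[
\Lambda h_{ij}=P_\W\Lambda h_{ij}+P_{\W^\perp}\Lambda h_{ij}'+P_{\W^\perp}\Lambda h_{ij}'' .
\]

For the first term, \eqref{eq:int} shows that $\Lambda=P_{\U^\perp}ZH$ for some $H\in\R^{r\times r}$. With $G_\perp=P_{\W^\perp}Z=P_{\W^\perp}G$, we have $H=G_\perp^\dagger P_{\W^\perp}\Lambda$. Since $P_\W Z$ and $G_\perp$ are independent,
\[
\E\|P_\W\Lambda\|_F^2\lesssim\E\|P_\W ZG_\perp^\dagger\|_F^2=\frac{\|X\|_F^2+2r^2}{m-r-1}.
\]
By Bessel's inequality, the contribution is $\lesssim p(\|X\|_F^2+r^2)/n$.

For the second term, $\E[\Lambda h_{ij}']=\E[\E[\Lambda\mid Z_2]\,h_{ij}]$. By Bessel's inequality and \eqref{eq:sym}, the contribution is $\lesssim p\|X\|_F^2/r$.

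For the third term, let $e_i\in\R^n$ be the $i$th canonical vector. The Poincar\'e inequality, applied conditionally on $Z_2$, gives $\E[(h_{ij}'')^2]\le8p\|P_\U e_i\|_2^2$. Choose an orthobasis $\omega_1,\dots,\omega_m$ of $\W^\perp$ such that $P_{\W^\perp}e_i$ is a multiple of $\omega_1$. Then $h_{ij}''=g(P_\W G,\omega_1^*G)$ for some function $g$. Put $g_l=g(P_\W G,\omega_l^*G)$.

An orthogonal map $O$ that fixes $\W$ pointwise preserves the law of $G$, and replacing $G$ by $OG$ turns $\Lambda$ into $O\Lambda$. Reflecting $\omega_l$ shows that $\E[g_1\,\omega_l^*\Lambda]=0$ for $l\ge2$. Permuting the $\omega_l$ shows that $\E[g_l\,\omega_l^*\Lambda]$ does not depend on $l$. Therefore
\begin{align*}
\|\E[P_{\W^\perp}\Lambda h_{ij}'']\|_F
&=\frac1m\Big\|\E\Big[\Big(\sum_lg_l\omega_l\Big)^*\Lambda\Big]\Big\|_2\\
&\le\frac\pi{2m}\sqrt{m\,\E g_1^2}\ \lesssim\ \sqrt{\frac pn}\,\|P_\U e_i\|_2 .\qquad\text{($\|\Lambda\|\le\pi/2$)}
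\end{align*}
Squaring and summing over $i\le n$ and $j\le r$ gives a contribution $\lesssim pr^2/n$. This proves \eqref{eq:Sigma}.

Finally, we average over $Q$. Since $\E\|X\|_F^2\le\eta r\,\E\|Q\|^2\le\sqrt\kappa\,\eta r^2$, the two bounds on $\Sigma$ give
\[
\E\Sigma\lesssim_\kappa pr\Big(\eta\wedge1+\frac rn\Big).
\]
Substituting this and \eqref{eq:sym} into \eqref{eq:walsh}, and then into \eqref{eq:RB}, completes the proof of Lemma~\ref{lem:var}.

\end{document}
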